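# The Price of Overlapping Groups in Adaptive Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment has low *multigroup Neyman regret* if, on each of $d$ possibly overlapping groups, it estimates the average treatment effect almost as precisely as that group's best fixed design. We ask whether a group's regret can depend only on its own size $n_G$ and its own *condition number* $K_G$, the unknown ratio of its root-mean-square outcomes in the two arms. For bounded fixed outcomes, we give an anytime design whose regret on every group after $T$ units is
$$O\Big(\log(2dT)\cdot\min\big\{D^{2/3}K_G^2,\;D^{2/9}n_G^{2/3}\big\}\Big),$$
where $D\le d$ is an eluder dimension of the group family. The previous multigroup bound was $\widetilde O(\sqrt{dT})$. Up to logarithmic factors, both powers of $D$ are necessary for every group family. More generally, one inequality determines which functions of $K_G$ are attainable regret bounds, up to a logarithmic factor and a constant rescaling. For example, a bound proportional to $K_G^\beta$ with $\beta\ge2$ costs a factor $D^{2/(\beta+1)}$, and a bound polylogarithmic in $dT$ must be exponential in a power of $K_G$.

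## 1 Introduction

A randomized trial is most precise when it assigns more units to the arm whose outcomes contribute more variance. The right proportion, the Neyman allocation, is unknown at the outset, but a sequential trial can learn it along the way. The excess variance incurred while learning is the *Neyman regret* (Kato et al., 2020; Dai et al., 2023).

For fixed potential outcomes, Dai et al. (2023) obtained Neyman regret $T^{1/2+o(1)}$ under moment conditions. Chen et al. (2025) found the optimal $\sqrt T$ rate for regression-adjusted estimators under such conditions. Noarov et al. (2025) obtained $\widetilde O(\log T)$ regret for bounded outcomes with a known lower bound on their size. They also introduced multigroup Neyman regret, which asks for efficiency on $d$ overlapping groups at once, and their MGATE design achieves $\widetilde O(\sqrt{dT})$.

All these designs keep treatment probabilities away from $0$ and $1$. This is costly when the optimal allocation is lopsided, that is, when the problem is ill-conditioned. Noarov et al. clip at $1/h(t)$, and their bounds contain the inverse of $h$ evaluated at roughly the condition number. For polylogarithmic $h$, this term is exponential in a power of the condition number, and they leave conditioning as a topic for further study. Neopane et al. (2024) obtain polynomial dependence for a single i.i.d. population.

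**Our contributions.** With overlapping groups, clipping creates a conflict. A group with a lopsided optimum wants extreme probabilities on its units. A balanced group containing the same units wants protection from them. This raises two questions.

I. Can each group get logarithmic regret governed by its own unknown conditioning, whatever the other groups look like?

II. How much must a group lose because it shares units with other groups?

**Contribution I: A design that adapts to every group.** Our design, Ladder, achieves the bound in the abstract. It needs the range of the outcomes, but it assumes no lower bound on them. For one group it gives $O(K^2\log T)$ regret on fixed outcomes without knowing $K$. Up to a logarithm, it also matches the $O(T^{2/3})$ bound of Borsos et al. (2018), which needs no conditioning. The main device is a data-driven clipping rule: a group permits more extreme probabilities only after it has gained enough from the current ones to cover the added risk.

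**Contribution II: A characterization of the attainable guarantees.** Up to a logarithmic factor and a constant rescaling, regret $R(K_G)$ is attainable on all groups exactly when
$$R(K)\ge k^2\quad\text{or}\quad R(k)\ge\min\{DkK,\,T/k\}\qquad\text{for all }k,K\ge1.$$
This holds for each group family separately. A polynomial price appears already for a population together with its strata, and it persists under regression adjustment. Exponential dependence on conditioning is therefore avoidable for one group, but necessary for any bound that is polylogarithmic in $dT$.

Sleeping experts were brought to subgroup guarantees by Blum and Lykouris (2020). With bounded losses and full feedback, their dependence on $d$ is logarithmic. The costs that groups impose on one another have been studied for reward maximization (Raghavan et al., 2018; Baek and Farias, 2021) and for transductive classification (Bergam et al., 2026). Lattimore (2015) characterized attainable per-arm regrets in bandits. To our knowledge, no such tradeoff was known for Neyman regret.

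**Organization.** Section 2 fixes the model. Section 3 presents Ladder. Section 4 gives the lower bounds and the characterization. The theorems are proved in the appendix.

## 2 Preliminaries

**Setting.** An *instance* is a fixed sequence of covariates $x_t\in\mathcal X$ and potential outcomes $y_t(0),y_t(1)\in[-1,1]$, for $t=1,\dots,T$. We are given a family $\mathcal G$ of $d$ nonempty subsets of $\mathcal X$, called groups. Group $G$ is *active* at round $t$ if $x_t\in G$, and $n_G$ counts these rounds.

**Adaptive design.** At round $t$ the experimenter:

1. sees $x_t$;
2. chooses $p_t\in(0,1)$, using the past and possibly private randomness;
3. draws $Z_t\sim\mathrm{Bernoulli}(p_t)$ and sees $Y_t=y_t(Z_t)$.

**Objective.** The inverse-probability-weighted (IPW) estimator
$$\hat\tau_G=\frac1{n_G}\sum_{t:x_t\in G}Y_t\Big(\frac{Z_t}{p_t}-\frac{1-Z_t}{1-p_t}\Big)$$
is unbiased for the average treatment effect in $G$. Its variance is simplest in terms of the odds $v_t=p_t/(1-p_t)$. Put
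$$a_t=y_t(1)^2,\qquad b_t=y_t(0)^2,\qquad \ell_t(u)=a_t/u+b_tu .$$
Then $n_G^2\operatorname{Var}(\hat\tau_G)=\mathbb E\sum_{t:x_t\in G}\big(\ell_t(v_t)+2y_t(1)y_t(0)\big)$.

**Definition 2.1 (Group Neyman regret; Noarov et al., 2025).**
$$\mathrm{Reg}(G;u)=\mathbb E\sum_{t:x_t\in G}\big(\ell_t(v_t)-\ell_t(u)\big),\qquad \mathrm{Reg}(G)=\sup_{u>0}\mathrm{Reg}(G;u).$$

Their definition uses the loss $a_t/p+b_t/(1-p)$, which differs from ours by the constant $a_t+b_t$.

**Definition 2.2 (Condition number).** Let $A$ and $B$ be the sums of $a_t$ and $b_t$ over the units of $G$. Then $K_G=\max\{\sqrt{A/B},\sqrt{B/A}\}$. We set $K_G=\infty$ if exactly one sum vanishes, and $K_G=1$ if both do.

When $K_G$ is finite, the optimal fixed odds for $G$ are $K_G$ or $1/K_G$. Implied constants below are universal unless stated otherwise.

## 3 Adapting to Each Group's Conditioning

### 3.1 A Measure of Overlap

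**Definition 3.1 (Local eluder dimension).** $D=D(\mathcal G)$ is the largest $s$ for which there are a group $G$, points $\xi_1,\dots,\xi_s\in G$, and groups $H_1,\dots,H_s$ such that
$$\xi_j\in H_j\quad\text{and}\quad \xi_i\notin H_j\ \text{ for all } i<j.$$

This is the eluder dimension of Russo and Van Roy (2013), in its combinatorial form (Li et al., 2022), computed inside a single group. Always $1\le D\le d$.

| Family | $d$ | $D$ |
|---|---|---|
| $s$ disjoint groups | $s$ | $1$ |
| A population and its $s\ge2$ strata | $s+1$ | $s$ |
| $s$ strictly nested groups | $s$ | $s$ |
| All nonempty unions of $s$ strata | $2^s-1$ | $s$ |

### 3.2 The Ladder Design

Ladder takes three inputs: a horizon $T$, a power of two $k_0\in[4,8dT]$, and a threshold $m_k\ge1$ for each *level* $k\in\{k_0,2k_0,4k_0,\dots\}$. At level $k$, the odds are confined to $[1/k,k]$.

**Additional notation.** At level $k$ we use the learning rate $\eta=1/(4k^2)$ and the grid
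$$U_k=\{k^{i/N_k}: i\in\mathbb Z,\ |i|\le N_k\},\qquad N_k=\lceil 2T\ln k\rceil .$$
Three continuous nonnegative functions divide $[1/k,k]$ into a low, a high and a middle zone:
$$\varphi_-(v)=\min\{1,\max\{0,4-kv\}\},\qquad \varphi_+(v)=\varphi_-(1/v),\qquad \varphi_0=1-\varphi_--\varphi_+ .$$
We estimate losses by
$$\hat a_t=\frac{Z_tY_t^2}{p_t},\qquad \hat b_t=\frac{(1-Z_t)Y_t^2}{1-p_t},\qquad \hat\ell_t(u)=\hat a_t/u+\hat b_tu .$$
Then $\hat\ell_t(v_t)-\hat\ell_t(u)=Y_t^2\,r_{Z_t}(v_t,u)$, where
$$r_1(v,u)=(1+1/v)(1/v-1/u),\qquad r_0(v,u)=(1+v)(v-u).$$

> **Algorithm 1: Ladder.**
>
> Start every group at level $k_0$. For each level $k$ and group $G$, initialize a clock $M_{G,k}=0$ and weights $W_k(G,\sigma,u)=1$ for $\sigma\in\{-,0,+\}$ and $u\in U_k$. At round $t$:
>
> 1. If no group is active, use $p_t=1/2$ and make no updates. Otherwise, play the round at the lowest level $k$ of any active group.
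> 2. For $z\in\{0,1\}$, define
> $$\Psi_z(v)=\sum_{G\ni x_t}\sum_{\sigma,u}W_k(G,\sigma,u)\,\varphi_\sigma(v)\big(e^{\eta r_z(v,u)}-1\big).$$
> Let $v_t$ be the smallest zero of $\Psi_1$ in $[1/k,k]$. Treat with probability $v_t/(1+v_t)$.
> 3. For each active $G$ and all $\sigma,u$, multiply $W_k(G,\sigma,u)$ by $\exp\big(\eta\,\varphi_\sigma(v_t)(\hat\ell_t(v_t)-\hat\ell_t(u))\big)$.
> 4. For each active $G$, add $w_t=\varphi_-(v_t)\hat b_t+\varphi_+(v_t)\hat a_t$ to $M_{G,k}$. If $G$ is at level $k$ and now $M_{G,k}\ge m_k$, move $G$ to level $2k$.

The zero in step 2 exists because $\Psi_1$ is continuous and $\Psi_1(1/k)\ge0\ge\Psi_1(k)$. Throughout, let $L=9\ln(8dT)$.

**Theorem 3.2 (Guarantee for Ladder).** Let $k_0$ be the least power of two with $k_0\ge4D^{1/9}$, and let $m_k=Lk^3/D^{1/3}$. On every instance, every group satisfies
$$\mathrm{Reg}(G)=O\Big(\log(2dT)\cdot\min\big\{D^{2/3}K_G^2,\;D^{2/9}n_G^{2/3}\big\}\Big).$$
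A restarted version achieves the same bound at every $T$ without knowing the horizon.

One may replace $D$ by any number in $[D,d]$, in both the tuning and the bound.

### 3.3 Technical Overview

**Each level has a one-time fee.** A group's total regret at level $k$, against odds within that level's range, is $O(Lk^2)$. Steps 2 and 3 ensure this by defensive forecasting with sleeping experts (Chernov and Vovk, 2009). The zones act as continuous calibration tests, as in Kakade and Foster (2008).

**Extreme probabilities earn credit.** Because of these tests, Ladder can remain in an outer zone only if the data justify it. There it beats any comparator with odds in $[1/K,K]$, for $K\ll k$, by about $1/K$ per unit of clock. This credit pays the fee for the next level. Using a lead to finance greater risk goes back to Even-Dar et al. (2008). Here one clock certifies a lead against all moderate comparators at once, and later outcomes can erase only $O(Lk^2)$ of it.

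**Groups wait for one another.** An ill-conditioned group is held back by groups that are still earning credit. Its clock at level $k$ can run to $O(Dm_k)$, at a cost of $O(1/k)$ per unit. With $m_k=Lk^3/\gamma$, unpaid fees total $O(L\gamma^2K^2)$ and waiting costs $O(LDK^2/\gamma)$. These balance at $\gamma=D^{1/3}$.

## 4 Attainable Multigroup Guarantees

### 4.1 Lower Bounds

Every design must either expose a better-conditioned group to risk or make a worse-conditioned group wait.

**Theorem 4.1 (Conditioning lower bound).** Fix a family $\mathcal G$, reals $K\ge1$ and $k\ge100K$, and a horizon $T\ge k$. For every design, there are an instance and a group $G$ satisfying one of the following:

1. $K_G\le2K$ and $\mathrm{Reg}(G)\ge k^2/72$;
2. $K_G=k$ and $\mathrm{Reg}(G)\ge\min\{DkK,\,T/k\}/150$.

This holds even if the design knows all covariates in advance.

**Theorem 4.2 (Size lower bound).** Fix a family $\mathcal G$. For infinitely many $T$, every design has an instance and a group with $n_G\ge1$ and
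$$\mathrm{Reg}(G)\ge D^{2/9}n_G^{2/3}/8 .$$

**Remark 4.3.** Assumption 3.1 of Noarov et al. (2025) bounds second moments from below over the whole population. Their multigroup theorem needs that bound within each group. To see this, take a single group $G\ne\mathcal X$ and the instances from the proof of Theorem 4.2. Before each unit, insert a unit outside $G$ with both outcomes equal to $1$. Their assumption then holds with $C=1$ and $c=1/\sqrt2$, yet every design has worst-case regret $\Omega(T^{2/3})$ on $G$.

### 4.2 The Characterization

**Definition 4.4.** A nondecreasing function $R:[1,\infty]\to[1,\infty]$ is *admissible* for $(D,T)$ if, for all real $k,K\ge1$,
$$R(K)\ge k^2\qquad\text{or}\qquad R(k)\ge\min\{DkK,\,T/k\}.$$

**Theorem 4.5 (Attainable regret bounds).** Fix a family $\mathcal G$, a horizon $T$, and a nondecreasing $R:[1,\infty]\to[1,\infty]$.

(a) If $R$ is admissible, some design guarantees $\mathrm{Reg}(G)\le O(\log(2dT))\cdot R(16K_G)$ for all instances and groups.

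(b) If some design guarantees $\mathrm{Reg}(G)\le R(K_G)$ for all instances and groups, then $K\mapsto15000\,R(100K)$ is admissible.

For example, the function equal to $K_0^2$ on $[1,K_0]$ and infinite beyond is admissible for every $D$. The polynomial price thus arises from serving several degrees of conditioning at once.

### 4.3 Trading Overlap Against Conditioning

**Corollary 4.6 (Polynomial bounds).** For each $\beta\ge2$, some design guarantees
$$\mathrm{Reg}(G)=O_\beta\big(D^{2/(\beta+1)}K_G^\beta\log(2dT)\big).$$
Conversely, fix a family, $\beta>0$ and $q\ge0$. Suppose that for every $T$, some design guarantees $\mathrm{Reg}(G)\le\lambda K_G^\beta\log^q(2T)$. Then $\beta\ge2$ and $\lambda=\Omega_{\beta,q}\big(D^{2/(\beta+1)}/\log^q(2D)\big)$.

*Proof.* Let $\lambda_0=D^{2/(\beta+1)}$ and $R(K)=\lambda_0K^\beta$. If $k^2>R(K)$, then
$$\frac{R(k)}{kK}=\frac{\lambda_0k^{\beta-1}}{K}\ge\lambda_0^{(\beta+1)/2}K^{\beta(\beta-1)/2-1}\ge D.$$
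So $R$ is admissible, and Theorem 4.5(a) applies.

For the converse, use Theorem 4.1 with $T=\lceil Dk^2K\rceil$. Taking $k=100K$ and $K\to\infty$ forces $\beta\ge2$. Next take $K=1$ and $k=100D^{1/(\beta+1)}$. Then $\lambda\log^q(2T)$ is at least $2^{-\beta}k^2/72$ or at least $Dk^{1-\beta}/150$. Both quantities are $\Omega_\beta(D^{2/(\beta+1)})$, and $\log(2T)=O(\log(2D))$. ∎

**Corollary 4.7 (Polylogarithmic bounds).** Let $q>0$, and let $g:[1,\infty)\to(0,\infty)$ be nondecreasing. Suppose that for every family and horizon, some design guarantees $\mathrm{Reg}(G)\le g(K_G)\ln^q(2dT)$ whenever $K_G<\infty$. Then $g(K)\ge\exp(\Omega_{g,q}(K^{2/q}))$ as $K\to\infty$. Conversely, regret $\exp(O_q(K_G^{2/q}))\ln^{q+1}(2dT)$ is attainable.

*Proof.* Choose $\varepsilon>0$ with $g(2)(3\varepsilon)^q<1/72$. Take a population with $D=\lceil\exp(\varepsilon k^{2/q})\rceil$ strata, and let $K=1$ and $T=\lceil Dk^2\rceil$. For large $k$ we have $\ln^q(2dT)\le(3\varepsilon)^qk^2$, which excludes the first case of Theorem 4.1. The second case gives $g(k)(3\varepsilon)^qk^2\ge Dk/150$, as required.

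For the converse, let $R(K)=\ln^q(3D)\,K^2\exp(K^{2/q})$. If $k^2>R(K)$, then $k>K$ and $\exp(k^{2/q})>D$, so $R(k)\ge DkK$. Apply Theorem 4.5(a). ∎

## 5 Conclusion

Every group can have logarithmic Neyman regret governed by its own conditioning. The price of sharing units is a power of the local eluder dimension, and Theorem 4.5 describes how that price trades against the dependence on conditioning. Our bounds leave a logarithmic gap. We have not optimized constants or running time, and we have not evaluated Ladder empirically.

# Appendix

**Organization.** Appendix A analyzes Ladder, Appendix B proves the lower bounds, and Appendix C proves the characterization.

## A Analysis of Ladder: Proof of Theorem 3.2

### A.1 A Bound for Arbitrary Thresholds

The following claims hold on every sample path of a run of at most $T$ rounds. Let $I_{G,k}$ be the set of rounds played at level $k$ in which $G$ is active. We write $M_{G,k}=\sum_{t\in I_{G,k}}w_t$ for the final value of the clock.

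**Claim 1 (One-step inequality).** For $u,v\in[1/k,k]$ and $\eta=1/(4k^2)$,
$$v^3\big(e^{\eta r_1(v,u)}-1\big)+\big(e^{\eta r_0(v,u)}-1\big)\le0 .$$

*Proof.* Let $Q=(1+v)(u-v)^2/u$. Since $r_1=-r_0/(uv^2)$,
$$v^3r_1+r_0=-Q,\qquad v^3r_1^2+r_0^2=Q\Big(\frac{1+1/v}{u}+(1+v)u\Big)\le4k^2Q .$$
Also $|r_z|\le2k^2$, so $e^{\eta r_z}-1\le\eta r_z+\eta^2r_z^2$. The left side of the claim is therefore at most $-\eta Q+4k^2\eta^2Q=0$. ∎

**Claim 2 (Regret within a zone).** For all $G,k,\sigma$ and all $u\in[1/k,k]$,
$$\sum_{t\in I_{G,k}}\varphi_\sigma(v_t)\big(\hat\ell_t(v_t)-\hat\ell_t(u)\big)\le Lk^2 .$$

*Proof.* Claim 1 gives $v^3\Psi_1(v)+\Psi_0(v)\le0$. Since $\Psi_1(v_t)=0$, we get $\Psi_0(v_t)\le0$. By convexity, $e^{\theta x}-1\le\theta(e^x-1)$ for $\theta\in[0,1]$. Take $\theta=\varphi_\sigma(v_t)Y_t^2$. The total weight at level $k$ then changes by at most $Y_t^2\Psi_{Z_t}(v_t)\le0$ in a round played at that level.

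Any level used satisfies $k\le8dT\cdot2^T$, so $\ln k\le3dT$ and $N_k\le6dT^2$. The initial total weight is thus at most $3d(12dT^2+1)\le(8dT)^2$. No single weight ever exceeds this. Taking logarithms bounds the sum in the claim by $8k^2\ln(8dT)$ for $u\in U_k$.

Adjacent grid points have ratio at most $e^{1/(2T)}\le1+1/T$, and $\hat\ell_t(u)\le2k^2$ on $I_{G,k}$. Rounding $u$ to the grid therefore costs at most $2k^2\le k^2\ln(8dT)$ in total. ∎

**Claim 3 (Fee and credit at one level).** For every $u>0$, with $K=\max\{u,1/u\}$,
$$\sum_{t\in I_{G,k}}\big(\hat\ell_t(v_t)-\hat\ell_t(u)\big)\le7Lk^2+\Big(\frac{16}k-\frac1K\Big)M_{G,k}.$$

*Proof.* Put $F=Lk^2$. Let $A_\sigma$, $B_\sigma$ and $\Lambda_\sigma$ be the sums over $I_{G,k}$ of $\hat a_t$, $\hat b_t$ and $\hat\ell_t(v_t)$, each weighted by $\varphi_\sigma(v_t)$. Zone $\sigma$ contributes $\Lambda_\sigma-A_\sigma/u-B_\sigma u$ to the left side.

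*Low zone.* Here $v_t\le4/k$, so $\Lambda_-\ge kA_-/4$. Claim 2 with comparator $8/k$ gives
$$\Lambda_-\le kA_-/8+8B_-/k+F\le\Lambda_-/2+8B_-/k+F .$$
Hence $\Lambda_-\le16B_-/k+2F$. Since $u\ge1/K$, the contribution is at most $2F+(16/k-1/K)B_-$.

*High zone.* By symmetry, the contribution is at most $2F+(16/k-1/K)A_+$.

*Middle zone.* Here $3/k\le v_t\le k/3$. Suppose $A_0<B_0/k^2$. We have $\Lambda_0\ge3B_0/k$, so Claim 2 with comparator $1/k$ gives
$$\Lambda_0\le2B_0/k+F\le\tfrac23\Lambda_0+F .$$
The contribution is then at most $\Lambda_0\le3F$. The case $B_0<A_0/k^2$ is symmetric. In the remaining case, $A_0/u+B_0u$ has a minimizer in $[1/k,k]$, and Claim 2 bounds the contribution by $F$.

Add the three bounds and use $M_{G,k}=B_-+A_+$. ∎

The next claim is a weighted form of the counting bound of Russo and Van Roy (2013).

**Claim 4 (Waiting time).** $M_{G,k}\le\min\{4Dm_k,\,2n_G\}$.

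*Proof.* If $\varphi_-(v_t)>0$, then $p_t<1/2$ and so $\hat b_t\le2$. Likewise, $\varphi_+(v_t)>0$ implies $p_t>1/2$ and $\hat a_t\le2$. Thus $w_t\le2$, which gives the second bound.

For each $t\in I_{G,k}$, choose an active group $H_t$ whose level at round $t$ is exactly $k$. Its clock was then below $m_k$, so
$$\sum_{t'\in I_{G,k}:\ t'<t,\ x_{t'}\in H_t}w_{t'}<m_k .$$
With the sample path fixed, select each $t\in I_{G,k}$ independently with probability $w_t/(2m_k)\le1$. Keep a selected $t$ if no earlier selected $t'$ has $x_{t'}\in H_t$. By independence and a union bound, $t$ is kept with probability at least $w_t/(4m_k)$.

The kept points $x_t\in G$ and their groups $H_t$ satisfy Definition 3.1, so at most $D$ are kept. Taking expectations gives $M_{G,k}/(4m_k)\le D$. ∎

**Claim 5 (Total regret).** Let $\bar k$ be the final level of $G$. For $u>0$ and $K=\max\{u,1/u\}$,
$$\sum_{t:x_t\in G}\big(\hat\ell_t(v_t)-\hat\ell_t(u)\big)\le\mathrm{Fee}+\mathrm{Wait},$$
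where
$$\mathrm{Fee}=10L\bar k^2-\mathbf 1\big[\bar k>k_0,\ \bar k\ge64K\big]\frac{m_{\bar k/2}}{2K},\qquad \mathrm{Wait}=\sum_{\text{levels }k<16K}\frac{16}{k}\min\{4Dm_k,2n_G\}.$$
Moreover, $\bar k>k_0$ implies $m_{\bar k/2}\le2n_G$.

*Proof.* All rounds of $G$ are played at levels $k\le\bar k$. Sum Claim 3 over these levels. The terms $7Lk^2$ total at most $10L\bar k^2$. The coefficient $16/k-1/K$ is positive only for $k<16K$, and there we apply Claim 4.

If $\bar k>k_0$, then $G$ has left level $\bar k/2$, so $m_{\bar k/2}\le M_{G,\bar k/2}\le2n_G$. If also $\bar k\ge64K$, the coefficient at that level is at most $-1/(2K)$. We drop the other nonpositive terms. ∎

Given the past and $v_t$, the estimates $\hat a_t$ and $\hat b_t$ are unbiased. So the left side of Claim 5 has expectation $\mathrm{Reg}(G;u)$, and it suffices to bound Fee and Wait on every path.

### A.2 Proof of Theorem 3.2

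The parameters are valid, since $k_0\le8D^{1/9}$ and $m_k\ge64L$.

**Dependence on conditioning.** We have
$$\mathrm{Wait}\le64LD^{2/3}\sum_{\text{levels }k<16K}k^2=O(LD^{2/3}K^2).$$
If $\bar k\le160D^{1/3}K$, then $\mathrm{Fee}=O(LD^{2/3}K^2)$. Otherwise the indicator in Claim 5 equals one, and
$$\frac{m_{\bar k/2}}{2K}=\frac{L\bar k^3}{16D^{1/3}K}\ge10L\bar k^2,$$
so $\mathrm{Fee}\le0$. Thus for every $u>0$,
$$\mathrm{Reg}(G;u)=O\big(LD^{2/3}\max\{u,1/u\}^2\big).\tag{1}$$

**Dependence on size.** The case $n_G=0$ is trivial, so let $n_G\ge1$. If $\bar k=k_0$, then $\mathrm{Fee}=O(LD^{2/9})$. Otherwise $m_{\bar k/2}\le2n_G$ gives $\bar k^3\le16n_GD^{1/3}/L$, so $\mathrm{Fee}=O(L^{1/3}D^{2/9}n_G^{2/3})$.

Split the sum defining Wait at $\theta=(n_G/(LD^{2/3}))^{1/3}$. Use the first term of the minimum for $k\le\theta$ and the second for $k>\theta$. This gives
$$\mathrm{Wait}=O(LD^{2/3}\theta^2+n_G/\theta)=O(L^{1/3}D^{2/9}n_G^{2/3}).$$
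Thus for every $u>0$,
$$\mathrm{Reg}(G;u)=O\big(LD^{2/9}n_G^{2/3}\big).\tag{2}$$

For a known horizon, the theorem follows from (2), together with (1) at the optimal odds when $K_G<\infty$.

**Unknown horizon.** Restart Ladder in epochs of lengths $T_i=(2d)^{2^i}$, for $i=0,1,\dots$. For fixed $u$, regret adds over epochs, and (1) and (2) hold in each. The value of $L$ in epoch $i$ is $O(2^i\log(2d))$. If round $T$ lies in epoch $i\ge1$, then $T>T_{i-1}=\sqrt{T_i}$. So the values of $L$ used by time $T$ sum to $O(\log(2dT))$. ∎

## B Lower Bounds: Proofs of Theorems 4.1 and 4.2

### B.1 Hiding Large Outcomes

**Claim 6.** Fix a design, a base instance, and a set $P$ of $m$ rounds. Suppose $\mathbb E\sum_{t\in P}v_t\le\mu$ on the base instance, where $\mu\ge1$. Mark each $t\in P$ independently with probability $\alpha=1/(2\mu)$, and set $y_t(1)=1$ at the marked rounds. Change the rounds after $\max P$ arbitrarily. On the resulting random instance,
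$$\mathbb E\sum_{t\in P}\ell_t(v_t)\ge\frac{m^2}{4\mu^2}.$$

*Proof.* Run the design on both instances with the same private randomness and the same uniform variables for the assignments. In the base run, let $N$ count the treated units of $P$, and let $S=\sum_{t\in P}v_t$. Since $p_t\le v_t$, we have $\mathbb EN\le\mathbb ES\le\mu$.

Condition on the base run, which is independent of the marks. Fix $t\in P$. With probability at least $\alpha(1-\alpha)^N$, unit $t$ is marked and no earlier unit treated in the base run is marked. On that event the two runs choose the same $v_t$, and the modified loss is at least $1/v_t$.

By Cauchy–Schwarz, $\sum_{t\in P}1/v_t\ge m^2/S$ in the base run. The expected modified loss on $P$ is therefore at least $\alpha m^2\,\mathbb E[(1-\alpha)^N/S]$. The function $(1-\alpha)^N/S$ is log-convex in $(N,S)$, hence convex, and it decreases in both arguments. Jensen's inequality gives the lower bound $\alpha m^2(1-\alpha)^\mu/\mu$. Finally, $(1-\alpha)^\mu\ge1-\alpha\mu=1/2$. ∎

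For the rest of this section, fix $G$, $\xi_1,\dots,\xi_D$ and $H_1,\dots,H_D$ as in Definition 3.1. All control outcomes equal $1$.

### B.2 Proof of Theorem 4.1

Set
$$m=\min\{\lfloor k^2K/144\rfloor,\lfloor T/2\rfloor\},\qquad s=\min\{D,\lfloor T/(2m)\rfloor\}\ge1 .$$
Since $T\ge k\ge100$, we have $\lfloor k^2K/144\rfloor\ge k^2K/150$ and $m\ge k/3$. If $s=\lfloor T/(2m)\rfloor$, then $sm\ge T/4$. Otherwise $s=D$ and $m\le T/4$, so $m=\lfloor k^2K/144\rfloor$. In both cases,
$$sm/k\ge\min\{DkK,T/k\}/150 .\tag{3}$$

**The base instance.** Present $2m$ copies of $\xi_1$, then $2m$ copies of $\xi_2$, and so on through $\xi_s$. Fill any remaining rounds with $\xi_s$. Let $P_j$ be the first $m$ rounds with covariate $\xi_j$. Set $y_t(1)=1/k$ throughout.

All units lie in $G$, and $K_G=k$. Also $\ell_t(v)-\ell_t(1/k)\ge\max\{0,v-2/k\}$. If $\mathrm{Reg}(G)\ge sm/k$, then (3) gives the second case of the theorem. Otherwise, some $j$ satisfies
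$$\mathbb E\sum_{t\in P_j}v_t\le\mu:=3m/k,$$
and $\mu\ge1$.

**The modified instance.** Apply Claim 6 to $P_j$, setting $y_t(1)=1/K$ in all later rounds. The covariates are unchanged.

The group $H_j$ contains no unit before $P_j$. It contains all of $P_j$ and some number $n'\ge m$ of later units. Its sums in Definition 2.2 satisfy $n'/K^2\le A\le B=m+n'\le2n'$. Hence $K_{H_j}\le2K$ for every realization of the marks.

Compare with the odds $u=1/K$. These odds minimize every loss after $P_j$, so the later rounds contribute nonnegative regret. On $P_j$, the design's expected loss is at least $m^2/(4\mu^2)=k^2/36$. Since $\alpha m=k/6$, the comparator's expected loss there is at most
$$K\Big(\frac k6+\frac m{k^2}\Big)+\frac mK\le\frac{k^2}{600}+\frac{K^2}{144}+\frac{k^2}{144}\le\frac{k^2}{72}.$$
So $\mathrm{Reg}(H_j;1/K)\ge k^2/72$ on average over the marks. Some fixed realization of the marks then gives the first case. ∎

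### B.3 Proof of Theorem 4.2

If $D\ge2$, use the $s=D-1$ points $\xi_2,\dots,\xi_D$. If $D=1$, use $\xi_1$ and put $s=1$. Take any integer $m\ge15s^{1/6}$, and let $T=sm$. The base instance presents $m$ copies of each chosen point in order, with $y_t(1)=0$. On it, $\mathrm{Reg}(G)=\mathbb E\sum_tv_t$.

Since $s\ge D/2$, we are done if $\mathrm{Reg}(G)\ge s^{2/9}T^{2/3}/6$. Otherwise, the block $P_j$ of copies of some $\xi_j$ satisfies
$$\mathbb E\sum_{t\in P_j}v_t\le\mu:=s^{-1/9}m^{2/3}/6 ,$$
and $\mu\ge1$ by the choice of $m$.

Apply Claim 6 to $P_j$, and replace any later covariates by $\xi_1$. Later rounds exist only if $j\ge2$, and then $\xi_1\notin H_j$. So the units of $H_j$ are exactly the $m$ units of $P_j$.

The design's expected loss on them is at least $m^2/(4\mu^2)=9s^{2/9}m^{2/3}$. If $A$ units are marked, the best fixed loss is $2\sqrt{Am}$. Its expectation is at most $2m\sqrt\alpha=\sqrt{12}\,s^{1/18}m^{2/3}$. Some realization of the marks therefore has $\mathrm{Reg}(H_j)\ge5s^{2/9}m^{2/3}$, which proves the theorem. ∎

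### B.4 Regression Adjustment

Both lower bounds also hold for augmented IPW estimators, with regret measured as $n_G^2$ times the excess variance over the best fixed IPW design. Given predictions $\hat y_t(0),\hat y_t(1)$ made before assignment, unit $t$ contributes conditional variance
$$\Big(\frac{y_t(1)-\hat y_t(1)}{\sqrt{v_t}}+\sqrt{v_t}\,\big(y_t(0)-\hat y_t(0)\big)\Big)^2 .$$
Multiply every potential outcome by an independent uniform sign. The display then averages to at least $\ell_t(v_t)$, and the benchmark's term $2y_t(1)y_t(0)$ averages to zero. The signs leave condition numbers unchanged, and they can be simulated by the design's private randomness. The proofs above thus apply on average over the signs, and hence for some choice of signs.

## C The Characterization: Proof of Theorem 4.5

### C.1 Sufficiency

If $R(1)\ge T$, the fair coin suffices, since its regret is at most $2T$. Otherwise let $k_0$ be the least power of two with $k_0\ge4$ and $k_0^2>R(1)$. Then $k_0^2\le16R(1)<16T$. For each level $k$, define
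$$\kappa(k)=\sup\{K\in[1,k]:R(K)<k^2\},\qquad m_k=80Lk^2\kappa(k).$$
The set contains $1$, and $\kappa$ is nondecreasing. Admissibility gives
$$R(k)\ge\rho_k:=\min\{Dk\kappa(k),\,T/k\}.\tag{4}$$
Run Ladder with these thresholds. Fix $G$ and $u$, let $K=\max\{u,1/u\}$, and apply Claim 5.

**Bounding Wait.** We have $\mathrm{Wait}\le5120L\sum_{\text{levels }k<16K}\rho_k$. From one level to the next, the first term in the minimum in (4) at least doubles, and the second halves. The sum is therefore at most four times its largest term. By (4) and monotonicity, $\mathrm{Wait}=O(L\,R(16K))$.

**Bounding Fee.** If $\bar k=k_0$, then $\mathrm{Fee}\le160L\,R(1)$. Otherwise put $k=\bar k/2$, so that $\mathrm{Fee}\le40Lk^2$. There are three cases.

- Suppose $R(K)\ge k^2$. Then $\mathrm{Fee}\le40L\,R(K)$.
- Suppose $R(K)<k^2$ and $k\ge32K$. Then $\kappa(k)\ge K$, so $m_k/(2K)\ge40Lk^2$ and $\mathrm{Fee}\le0$.
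- Suppose $R(K)<k^2$ and $k<32K$. Put $J=\min\{k,K\}$. Then $\kappa(k)\ge J$, so $2T\ge m_k\ge80J^3$, and hence $T/J\ge J^2$. Admissibility with both arguments equal to $J$ gives $R(J)\ge J^2$. Since $k\le32J$, we get $\mathrm{Fee}=O(L\,R(K))$.

Thus $\mathrm{Reg}(G;u)=O(L\,R(16K))$. If $K_G<\infty$, take $u$ to be the optimal odds. If $K_G=\infty$, use $R(16K)\le R(\infty)$ for every $u$. ∎

### C.2 Necessity

Let $R'(K)=15000\,R(100K)$. First consider $k\ge K$. If $T<100k$, then $R'(k)\ge15000>T/k$. Otherwise, apply Theorem 4.1 with $100k$ in place of $k$. Its first case gives $R'(K)\ge R(2K)\ge k^2$. Its second case gives
$$R'(k)\ge100\min\{100DkK,\,T/(100k)\}\ge\min\{DkK,\,T/k\}.$$

Now consider $k<K$. The case just proved, with both arguments equal to $k$, gives $R'(k)\ge\min\{k^2,T/k\}$. So either $R'(K)\ge R'(k)\ge k^2$ or $R'(k)\ge T/k$. Hence $R'$ is admissible. ∎
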